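# Training Time of Strongly Convex Federated Learning for Every Trust Structure and Latency Profile, up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Load forwarding lets an edge server pass its training data to servers that it trusts. Xiao et al. proposed it for pairs of servers and bounded the resulting training time from above. We ask how much any algorithm can gain from any pattern of trust. The local losses are smooth and strongly convex with condition number $\kappa$, and the dimension is unrestricted. Servers may make any dimension-independent number of exact first-order queries, and only their round-trip latencies to the coordinator are charged. We show that one number $\Lambda$, the value of a semidefinite program in the weights, the data placement and the latencies, governs the training time. An asynchronous algorithm reaches accuracy $\epsilon$ in time $O((\bar t+\Lambda\sqrt\kappa)\log(\kappa/\epsilon))$, where $\bar t$ is the largest latency. With $M$ servers, large $\kappa$ and small $\epsilon$, every randomized algorithm needs time $\Omega(\Lambda\sqrt\kappa\log(1/\epsilon)/\sqrt{\log 2M})$. After optimizing over the servers to drop, the bounds agree up to logarithmic factors for every $\kappa$. The factor $\sqrt{\log 2M}$ disappears if the latencies are equal and some optimal division of the load uses every copy of the data.

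## 1 Introduction

In a federated edge intelligence (FEI) system, edge servers of different speeds train a shared model on different data. Xiao et al. [1] argue that such a system should be judged by its run-time, and they offer two remedies for slow servers. *Server dropping* removes them. *Load forwarding* lets a slow server hand samples to a faster partner that it trusts. They tune both remedies by minimizing an upper bound for local SGD, in which the slowest remaining server or pair sets the pace.

This leaves open how much more is possible. Trust need not be limited to disjoint pairs, and forwarding does more than move work to a faster machine. A server that holds several datasets can reconcile them without asking the coordinator. The value of this ability depends on how the holdings overlap and on how quickly each holder responds. The lower bounds that we know of cover unshared data, or randomly allocated data with equal latencies.

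We treat an arbitrary placement with arbitrary latencies. Our results concern smooth, strongly convex losses in high dimension, with exact gradients and with latency as the only cost. We make four contributions.

1. **A measure of the straggler effect under forwarding.** We define the *residual latency* $\Lambda$. It is computed by a semidefinite program.
2. **An algorithm for every system.** A deterministic asynchronous method takes time $O((\bar t+\Lambda\sqrt\kappa)\log(\kappa/\epsilon))$ (Theorem 1).
3. **A lower bound for every system.** For large $\kappa$ and small $\epsilon$, no randomized algorithm beats $\Lambda\sqrt\kappa\log(1/\epsilon)$ by more than a factor $O(\sqrt{\log 2M})$ (Theorem 2). With server dropping, this determines the optimal time up to logarithms for every $\kappa$ (Theorem 3). A second construction removes the factor for equal latencies when an optimal division of the load uses every copy (Theorem 4).
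4. **Consequences for the two remedies.** For large $\kappa$, disjoint trusted groups of which none dominates gain, up to a constant, only what comes from using the fastest member of each group. Overlapping trust can gain an unbounded further factor. Dropping slow servers can lose an unbounded factor even when all their data remain available (Section 6).

Section 2 reviews earlier work and Section 3 fixes the model. Sections 4 and 5 give the upper and lower bounds, Section 6 gives examples, and Section 7 concludes. The proofs are in the appendices.

## 2 Related Work

**Round complexity.** Arjevani and Shamir [2] proved that unrelated local losses require $\Omega(\sqrt\kappa\log(1/\epsilon))$ rounds, under a structural assumption on the algorithm. The closest work to ours is by Lee, Lin, Ma and Yang [3]. When each machine holds about $n$ randomly allocated functions, they obtain upper and lower bounds of order $\sqrt{\kappa/n}$, up to logarithms. Neither paper covers a prescribed overlapping placement or unequal latencies.

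**Time complexity.** Tyurin and Richtárik [4] determined optimal times for workers of unequal speeds; see also [5]. For heterogeneous data, their optimization term scales with the slowest worker. Their instance assumes smoothness of the average only and puts the whole objective on that worker. Here, as in [1], each local loss is $L$-smooth. Zhang and Jaillet [6] give multi-timescale primal-dual methods whose rates depend on averages of the update periods. These results do not cover general overlapping placements.

**Data sharing.** Gradient coding uses copies of the data, including copies placed by expanders, to recover one aggregate gradient despite stragglers [7]. Zhu and Ye [8] study how a small amount of shared data speeds up particular distributed methods. We seek the best possible method for each placement.

**Techniques.** Our algorithm builds on Peaceman–Rachford splitting, which was used for federated learning in [9]. It handles delay by a passivity argument familiar from teleoperation [10], and it keeps a table of gradients as in [11]. Our lower bounds use random rotations as in [12], and non-quadratic hard functions in the spirit of Drori and Taylor [13]. To our knowledge, the quantity $\Lambda$ and the conversion of its dual solutions into hard instances are new. Table 1 summarizes the comparison.

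*Table 1. Dependence on $\kappa$, ignoring logarithms and gradient noise.*

| Work | Placement | Latencies | Result |
|---|---|---|---|
| [1] | trusted pairs | arbitrary | upper bounds only |
| [2] | no sharing | equal | $\sqrt\kappa$ rounds |
| [3] | random | equal | $\sqrt{\kappa/n}$ rounds |
| [4], [5] | no sharing | arbitrary | $\bar t\sqrt\kappa$, if only the average is $L$-smooth |
| This paper | arbitrary | arbitrary | $\bar t+\Lambda\sqrt\kappa$, after optimal dropping |

## 3 System Model

### 3.1 FEI Model

The system has three components.

1. *Datasets.* Dataset $k\in\{1,\dots,K\}$ has a weight $p_k>0$, with $\sum_kp_k=1$. Its loss $F_k:\mathbb R^d\to\mathbb R$ is $L$-smooth and $\mu$-strongly convex, and $\kappa=L/\mu$. The minimizer $w^*$ of $F=\sum_kp_kF_k$ satisfies $\|w^*\|\le1$.
2. *Edge servers.* Server $j\in\{1,\dots,M\}$ is trusted with a set $S_j$ of datasets, and every dataset belongs to some $S_j$. The server can query the value and gradient of $F_k$ for $k\in S_j$. It has an integer round-trip latency $t_j\ge1$. We write $\bar t=\max_jt_j$.
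3. *Coordinator.* In each slot $s=0,1,\dots$, the coordinator reads the replies that have arrived and then sends messages. Server $j$ receives its message and computes in the same slot. Its reply arrives in slot $s+t_j$.

Once the data are in place, servers communicate only through the coordinator. Messages have unlimited size, and any number may be in transit. Algorithms may use shared randomness. The total number of queries must be bounded by some $N$, which may depend on every parameter except $d$ and the losses.

The trusted pairs of [1] are the case in which a fast server holds its own dataset and that of its partner. Neither local computation nor the transfer of data is charged. This makes the lower bounds stronger, and it means that the upper bound describes systems limited by latency. We omit the bounded-gradient assumption of [1], which no strongly convex function satisfies on all of $\mathbb R^d$.

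### 3.2 Problem Formulation

Let $T^*(\epsilon)$ be the least $T$ for which some algorithm outputs, in slot $T$, a model $\hat w$ with
$$\mathbb E\|\hat w-w^*\|\le\epsilon$$
in every dimension and for all admissible losses. Our goal is to determine $T^*(\epsilon)$ from $\kappa$, $(p_k)$, $(S_j)$ and $(t_j)$.

## 4 Achievable Training Time

### 4.1 Modeling the Straggler Effect under Load Forwarding

A *split* is a matrix $\pi\ge0$ with $\sum_j\pi_{jk}=p_k$ and $\pi_{jk}=0$ for $k\notin S_j$. It divides each dataset among its holders. Write $\bar\pi_j=\sum_k\pi_{jk}$.

A *profile* is a family of vectors $v_1,\dots,v_K$ in a Euclidean space with
$$\sum_kp_kv_k=0,\qquad\sum_kp_k\|v_k\|^2\le1.$$
It describes a possible disagreement among the local gradients.

**Definition 1.** The *residual latency* of the system is
$$\Lambda=\max_v\min_\pi\Phi(\pi,v),\qquad\Phi(\pi,v)=\sum_jt_j\Big\|\sum_k\pi_{jk}v_k\Big\|.$$

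Disagreement that cancels inside a server costs nothing. The remainder is charged at the latency of that server. The triangle inequality gives $\Lambda\le\bar t$, and adding servers or copies cannot increase $\Lambda$.

A *certificate* is a profile together with vectors $n_1,\dots,n_M$ of norm at most $1$ in the same space. Its *value* is
$$\sum_kp_k\alpha_k,\qquad\text{where }\alpha_k=\min_{j:\,k\in S_j}t_j\langle n_j,v_k\rangle.$$

**Lemma 1.**

(a) The largest value of a certificate is $\Lambda$.

(b) Some split satisfies $\max_v\Phi(\pi,v)=\Lambda$. We call such a split *optimal*.

(c) Fix an optimal split and discard the servers with $\bar\pi_j=0$. There are numbers $\nu_j\ge\bar\pi_j$ with $\sum_j\nu_j=2$ such that every profile satisfies
$$\sum_j\frac{t_j^2}{\nu_j}\Big\|\sum_k\pi_{jk}v_k\Big\|^2\le\Lambda^2.\tag{1}$$

*Proof.* See Appendix A.

By (a), $\Lambda$ is the value of a semidefinite program in the $\alpha_k$ and the Gram matrix of the $v_k$ and $n_j$.

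### 4.2 An Asynchronous Algorithm

Take $\pi$ and $\nu$ from Lemma 1, and set
$$f_k=F_k-\tfrac\mu2\|\cdot\|^2,\qquad H=\max\{\bar t,\Lambda\sqrt\kappa\},\qquad\delta_j=\frac{t_j}{2H},\qquad Z_j=\frac{t_j}{\mu\nu_jH}.$$
For a model $x$ and a table of gradients $u=(u_k)$ with mean $\bar u=\sum_kp_ku_k$, define
$$R_j(x,u)=x+Z_j\sum_k\pi_{jk}(u_k-\bar u-\mu x).$$
This is a prediction of the input that server $j$ should receive at the optimum. The algorithm moves each Peaceman–Rachford message slightly toward it.

**Algorithm 1.**

1. *Server $j$.* On input $a$, compute
$$x_j=\arg\min_x\Big\{\sum_k\pi_{jk}f_k(x)+\frac{\|x-a\|^2}{2Z_j}\Big\}.$$
Return $b_j=2x_j-a$ and $g_{jk}=\nabla f_k(x_j)$ for each $k$ with $\pi_{jk}>0$.
2. *Initialization, taking $2\bar t$ slots.* Collect $u_k^0=\nabla f_k(0)$. Send $a_j^0=R_j(0,u^0)$ to each server and wait for all replies. Reset the clock to $0$, and put $a_j(s)=a_j^0$ for $s<0$.
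3. *Coordinator, in slots $s=0,\dots,S$.* From the latest replies, compute
$$x(s)=\frac{\sum_jb_j/Z_j}{\mu+\sum_j1/Z_j},\qquad u_k=\sum_j\frac{\pi_{jk}}{p_k}g_{jk},\qquad a_j(s)=\frac{2x(s)-b_j+\delta_jR_j(x(s),u)}{1+\delta_j}.$$
If $t_j$ divides $s$, send server $j$ the mean of $a_j(s-t_j+1),\dots,a_j(s)$.
4. *Output* the average of $x(0),\dots,x(S)$ with weights proportional to $e^{s/(8H)}$.

Each server has at most one request outstanding.

**Theorem 1.** For every system of Section 3 and every $\epsilon\in(0,1]$,
$$T^*(\epsilon)\le11\max\{\bar t,\Lambda\sqrt\kappa\}\,\ln(3\kappa/\epsilon^2).$$
Algorithm 1 attains this bound when each local problem is solved by sufficiently many gradient steps.

*Proof.* See Appendix B.

## 5 Lower Bounds on the Training Time

### 5.1 From Subspaces to Hard Instances

The next lemma reduces lower bounds to geometry. The space $V_s$ contains the directions known to the coordinator in slot $s$, and $D_{j,s}$ contains those that server $j$ can find by then.

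**Lemma 2.** Let $\kappa>1$. In a finite-dimensional Euclidean space $E$, let $V_0\subseteq\dots\subseteq V_T$ be subspaces. For $0\le s\le T-t_j$, let $D_{j,s}$ be subspaces, increasing in $s$, with
$$V_s\subseteq D_{j,s}\subseteq V_{s+t_j}.$$
Suppose that vectors $x^*\ne0$ and $z_1,\dots,z_K$ in $E$ satisfy two conditions:

(i) $b:=\mu x^*+(L-\mu)\sum_kp_k(x^*-z_k)$ lies in $V_0$;

(ii) $\langle x^*-z_k,\,z_k-\Pi z_k\rangle\ge0$ for every $k$ and every finite product $\Pi$ of orthogonal projections onto spaces $D_{j,s}$ with $k\in S_j$.

Then every algorithm that stops in slot $T$ has, on some admissible instance,
$$\mathbb E\|\hat w-w^*\|\ge\frac{\operatorname{dist}(x^*,V_T)}{3\|x^*\|}.$$

*Proof.* See Appendix C.

### 5.2 Arbitrary Latencies

Every certificate can be turned into such a family of subspaces. This is our main result.

**Theorem 2.** Consider any system of Section 3 and any certificate in $\mathbb R^{d_0}$ with value $\vartheta>0$. Let $\omega=\min\{\sqrt{d_0},\sqrt{\ln2M}\}$. If $\vartheta\sqrt\kappa\ge250\,\omega\bar t$ and $\epsilon\le e^{-20}$, then
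$$T^*(\epsilon)\ge\frac{\vartheta\sqrt\kappa}{1000\,\omega}\ln\frac1\epsilon.$$

*Proof.* See Appendix D.

Take $\vartheta=\Lambda$, and assume in addition that $\epsilon\le1/\kappa$. Theorems 1 and 2 then give
$$\frac1{1000\,\omega}\le\frac{T^*(\epsilon)}{\Lambda\sqrt\kappa\,\ln(1/\epsilon)}\le34.\tag{2}$$
We have not tried to optimize the constants.

### 5.3 Server Dropping

Call a set $\mathcal M$ of servers *covering* if it holds every dataset. Let $\bar t(\mathcal M)$ and $\Lambda(\mathcal M)$ refer to the system restricted to $\mathcal M$, and put
$$\mathcal T=\min_{\mathcal M\text{ covering}}\max\{\bar t(\mathcal M),\,\Lambda(\mathcal M)\sqrt\kappa\}.$$

**Theorem 3.** For every system of Section 3, every $\kappa\ge1$ and every $\epsilon\le e^{-20}$,
$$\frac{\mathcal T}{250\sqrt{\ln2M}}\le T^*(\epsilon)\le11\,\mathcal T\ln(3\kappa/\epsilon^2).$$

*Proof.* See Appendix E.

Since $\Lambda$ is monotone, the minimum is attained by a set $\{j:t_j\le t\}$. At most $M$ semidefinite programs therefore suffice to choose the servers. Dropping can reduce the term $\bar t$, but never the coefficient of $\sqrt\kappa$.

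### 5.4 Equal Latencies

When every $t_j=1$, slots are coordination rounds.

**Theorem 4.** Suppose that (1) every $t_j=1$; (2) some optimal split has $\pi_{jk}>0$ whenever $k\in S_j$; and (3) $\Lambda\sqrt{\kappa-1}\ge4$. Then, for any number of servers,
$$T^*(\epsilon)\ge\frac{\Lambda\sqrt{\kappa-1}}{36}\ln\frac1{5\epsilon}.$$

*Proof.* See Appendix F.

Deleting the copies that an optimal split does not use leaves $\Lambda$ unchanged and makes condition (2) true. So for any placement, under conditions (1) and (3) and for $\epsilon\le1/\kappa$, Algorithm 1 is within a constant factor of every algorithm that uses the same copies.

## 6 Case Studies

In this section $\kappa$ is large enough for the theorem being applied, and $\epsilon\le\min\{e^{-20},1/\kappa\}$.

### 6.1 Trusted Pairs and Disjoint Groups

Partition the servers and datasets into groups, and let each server hold the datasets of its group. Let $P_i$ be the weight of group $i$ and $\tau_i$ its smallest latency. Suppose that no $P_i\tau_i$ exceeds the sum of the others. Then
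$$\Lambda=\Big(\sum_iP_i\tau_i^2\Big)^{1/2}.\tag{3}$$
For the upper bound, assign each dataset to the fastest server of its group and apply Cauchy–Schwarz. For the lower bound, form a planar polygon with side lengths $P_i\tau_i$. This gives unit vectors $e_i$ with $\sum_iP_i\tau_ie_i=0$. In group $i$, take $n_j=e_i$ and $v_k=\tau_ie_i/(\sum_lP_l\tau_l^2)^{1/2}$.

This certificate has $d_0=2$, so (2) determines $T^*(\epsilon)$ up to an absolute constant. Formula (3) is therefore the limit of pairwise forwarding. The latency of the slowest pair can be replaced by a root mean square over the pairs, and by nothing of smaller order. With equal latencies, disjoint groups gain only a constant factor, even if each holds half of the data.

### 6.2 Equal Storage, Different Overlap

Let $p_k=1/K$ and $t_j=1$, and let each server hold at most $g$ datasets, where $3\le g\le K/4$.

*Neighbors on a ring.* Let $S_j=\{j,\dots,j+g-1\}$ modulo $K$. Space the $v_k$ evenly on the unit circle, and point $n_j$ at the middle of its arc. This planar certificate has value at least $\cos(\pi/4)$. Hence $\Omega(\sqrt\kappa\log(1/\epsilon))$ rounds are still necessary.

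*An expander.* By [14], there is a nonnegative integer $K\times K$ matrix $B$ with all row and column sums $g$ and second singular value at most $2\sqrt{g-1}$. Let $S_j$ be the support of row $j$. The split $\pi=B/(gK)$ gives $\Lambda\le2/\sqrt g$. This recovers the order of [3] with a fixed placement.

*All $g$-subsets.* Give each $g$-subset its own server. For the uniform split, the variance formula for sampling without replacement gives
$$\Phi\le\sqrt{\frac{K-g}{g(K-1)}}.$$
A regular simplex $(v_k)$, with $n_j$ pointing at the centroid of the vertices in $S_j$, is a certificate of this value. Theorem 4 thus gives $\Omega(\sqrt{\kappa/g}\,\log(1/\epsilon))$ rounds. The same bound holds for every placement with $|S_j|\le g$, since this system can simulate it.

Quadratic instances cannot prove the last bound. For quadratic losses, a step of Nesterov's method on $F$ is the average of the affine steps on the $F_k$. A run of $g$ steps is then the average of the runs indexed by words $(k_1,\dots,k_g)$, and some server can perform each such run alone. Quadratics therefore need only $O(1+\sqrt\kappa\log(1/\epsilon)/g)$ rounds in this system.

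### 6.3 Stragglers with Redundant Data

Let $K$ servers of latency $1$ each hold one of $K$ equally weighted datasets. Add $K$ servers of latency $t$ that hold copies according to the expander above. Dropping all the slow servers removes no data and causes no bias, and it leaves $\Lambda=1$ by (3). Keeping them gives $\Lambda\le2t/\sqrt g$. Dropping them therefore multiplies the optimal time by $\Omega(\sqrt g/t)$.

## 7 Conclusion

For smooth, strongly convex training limited by latency, one semidefinite program captures the joint effect of stragglers and load forwarding, up to logarithmic factors. It also identifies the servers to drop. We do not know whether the factor $\sqrt{\ln2M}$ in Theorem 2 can always be removed. Matching bounds that also charge for local computation or include gradient noise remain open.

## Appendix A: Proof of Lemma 1

We use the minimax theorem for continuous convex-concave functions on compact convex sets.

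(a) For fixed $v$, we have $\Phi(\pi,v)=\max_n\sum_{j,k}\pi_{jk}t_j\langle n_j,v_k\rangle$. Exchange $\min_\pi$ and $\max_n$. The inner minimum is then $\sum_kp_k\alpha_k$.

(b) The Gram matrices $X$ of profiles form a compact convex set. If $\pi_j$ denotes row $j$ of $\pi$, then $\Phi=\sum_jt_j(\pi_j^\top X\pi_j)^{1/2}$. This is convex in $\pi$ and concave in $X$, so the minimum and maximum can be exchanged.

(c) For a probability vector $y$, consider
$$\sum_j\frac{t_j^2\,\pi_j^\top X\pi_j}{y_j+\bar\pi_j}.$$
This is convex in $y$ and linear in $X$. For fixed $X$, choosing $y_j$ proportional to $t_j(\pi_j^\top X\pi_j)^{1/2}$ makes it at most $\Phi^2\le\Lambda^2$. Hence one $y$ works for all $X$. Put $\nu_j=y_j+\bar\pi_j$. ∎

## Appendix B: Proof of Theorem 1

Assume first that the local problems are solved exactly. Since $\sum_kp_k\nabla f_k(w^*)=-\mu w^*$, the following values form a fixed point of all the updates:
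$$x=x_j=w^*,\qquad g_{jk}=u_k=\nabla f_k(w^*),$$
$$a_j=R_j=w^*+Z_j\sum_k\pi_{jk}\nabla f_k(w^*),\qquad b_j=2w^*-a_j.$$
A prefix $\Delta$ denotes the deviation from these values.

**One slot.** At a server, the input is $a=x_j+Z_j\sum_k\pi_{jk}g_{jk}$ and the reply is $b_j=x_j-Z_j\sum_k\pi_{jk}g_{jk}$. Each $f_k$ is convex and $L$-smooth, so cocoercivity gives
$$\frac{\|\Delta a\|^2-\|\Delta b_j\|^2}{Z_j}=4\sum_k\pi_{jk}\langle\Delta x_j,\Delta g_{jk}\rangle\ge\frac4L\sum_k\pi_{jk}\|\Delta g_{jk}\|^2.\tag{4}$$
At the coordinator, the definition of $x$ gives
$$\sum_j\frac{\|2\Delta x-\Delta b_j\|^2}{Z_j}=\sum_j\frac{\|\Delta b_j\|^2}{Z_j}-4\mu\|\Delta x\|^2.\tag{5}$$
For the prediction, we have
$$\Delta R_j=(1-\mu Z_j\bar\pi_j)\Delta x+Z_j\sum_k\pi_{jk}(\Delta u_k-\Delta\bar u),$$
where $0\le\mu Z_j\bar\pi_j\le1$. The vectors $\Delta u_k-\Delta\bar u$ are centered, so (1) applies to them after scaling. Using $\Lambda^2/(\mu H^2)\le1/L$, we obtain
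$$\sum_j\frac{\delta_j}{Z_j}\|\Delta R_j\|^2\le2\mu\|\Delta x\|^2+\frac1L\sum_kp_k\|\Delta u_k\|^2.\tag{6}$$
Convexity of the squared norm gives
$$\sum_kp_k\|\Delta u_k\|^2\le\sum_{j,k}\pi_{jk}\|\Delta g_{jk}\|^2,\qquad(1+\delta_j)\|\Delta a_j(s)\|^2\le\|2\Delta x-\Delta b_j\|^2+\delta_j\|\Delta R_j\|^2.$$
Let $\tilde a_j(s)$ be the input that produced the reply held in slot $s$. Combining these inequalities with (4)–(6),
$$2\mu\|\Delta x(s)\|^2+\sum_j\frac{1+\delta_j}{Z_j}\|\Delta a_j(s)\|^2\le\sum_j\frac{\|\Delta\tilde a_j(s)\|^2}{Z_j}.\tag{7}$$

**Summation.** For $n\ge0$ and $nt_j\le s<(n+1)t_j$, the vector $\tilde a_j(s)$ is the mean of $a_j(s')$ over $(n-2)t_j<s'\le(n-1)t_j$. In particular, $0<s-s'<3t_j$. Put $\lambda=1/(8H)$. Since $t_j\le H$, we have $e^{3\lambda t_j}\le1+\delta_j$. Jensen's inequality therefore gives
$$\sum_{s=0}^Se^{\lambda s}\|\Delta\tilde a_j(s)\|^2\le(1+\delta_j)\sum_{s=1-2t_j}^Se^{\lambda s}\|\Delta a_j(s)\|^2.$$
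Multiply (7) by $e^{\lambda s}$ and sum over $s$. The terms $\Delta a_j(s)$ with $s\ge0$ cancel, leaving
$$2\mu\sum_{s=0}^Se^{\lambda s}\|\Delta x(s)\|^2\le3\sum_j\frac{t_j}{Z_j}\|\Delta a_j^0\|^2\le6H(2\mu+L)\le18HL.$$
The second inequality is (6) at $(0,u^0)$, where $\|\Delta x\|\le1$ and $\|\Delta u_k\|\le L$.

Since $\sum_{s=0}^Se^{\lambda s}\ge8H(e^{\lambda S}-1)$, the output satisfies
$$\|\hat w-w^*\|^2\le\frac{9\kappa}{8(e^{\lambda S}-1)}.$$
For $S=\lceil8H\ln(3\kappa/\epsilon^2)\rceil$, the error is at most $3\epsilon/4$. The total time is $2\bar t+S\le11H\ln(3\kappa/\epsilon^2)$.

**Inexact solutions.** Solve each local problem by $Q$ gradient steps from $0$. The exact solution has norm at most $1+\|\Delta a\|$. The error is therefore at most $\gamma^Q(1+\|\Delta a\|)$, where $\gamma<1$ depends only on the system parameters. The algorithm composes finitely many maps whose Lipschitz constants, like the bounds on the initial deviations, do not depend on $d$ or the losses. So some $Q$ independent of both changes the output by at most $\epsilon/4$. ∎

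## Appendix C: Proof of Lemma 2

Let $\mathcal D_k=\{D_{j,s}:k\in S_j\}$, and write $P_D$ for the orthogonal projection onto $D$. For a closed convex set $C$ and a vector $c$, define
$$G_{C,c}(x)=\frac{L-\mu}2\operatorname{dist}(x,C)^2+\frac\mu2\|x\|^2-\langle c,x\rangle.$$
This function is $L$-smooth and $\mu$-strongly convex. Its gradient is $(L-\mu)(x-\operatorname{proj}_Cx)+\mu x-c$.

**Step 1: an instance in $E$.** For each $D\in\mathcal D_k$, fix a cube in $D^\perp$ that contains the unit ball of $D^\perp$. For $\delta\ge0$, consider the maps $x\mapsto P_Dx+\delta\xi$, where $D\in\mathcal D_k$ and $\xi$ is a vertex of the cube of $D$. Let $C_k^\delta$ be the closed convex hull of $z_k$ and its images under all compositions of these maps. Then
$$x\in C_k^\delta,\quad D\in\mathcal D_k,\quad\xi\in D^\perp,\quad\|\xi\|\le\delta\quad\Longrightarrow\quad P_Dx+\xi\in C_k^\delta.\tag{8}$$

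We use Meshulam's theorem [15]: in a finite-dimensional Euclidean space, every sequence obtained by successive orthogonal projections onto members of a finite family of affine subspaces is bounded. Our maps are such projections. It follows that the whole orbit of $0$ for $\delta=1$ is bounded. Otherwise, since compositions are nonexpansive, concatenating compositions that move $0$ sufficiently far would produce an unbounded sequence.

Every image of $z_k$ has the form $\Pi z_k+\delta o$, with $o$ in this orbit. So $C_k^\delta$ is bounded and tends to $C_k^0$ in Hausdorff distance as $\delta\to0$.

By (ii), $z_k$ is the projection of $x^*$ onto $C_k^0$. By the definition of $b$, the point $x^*$ minimizes $\sum_kp_kG_{C_k^0,b}$. By strong convexity, the minimizer $x^\delta$ of $\sum_kp_kG_{C_k^\delta,b}$ tends to $x^*$. Fix a small $\delta>0$, and rescale the whole construction so that $\|x^\delta\|=1$.

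**Step 2: a random embedding.** Let $U:E\to\mathbb R^d$ be a uniformly random linear isometry. Let $\rho>0$ bound the norms of all points of the sets $C_k^\delta$. The instance is
$$F_k=G_{\tilde C_k,Ub},\qquad\tilde C_k=\{y:U^\top y\in C_k^\delta,\ \|y\|\le\rho\}.$$
The projection of $Ux$ onto $\tilde C_k$ is $U\operatorname{proj}_{C_k^\delta}x$. Hence $w^*=Ux^\delta$.

For $D\in\mathcal D_k$, define a surrogate for $F_k$ by replacing $\tilde C_k$ with
$$\hat C_{k,D}=\{y:P_DU^\top y\in C_k^\delta,\ \|y\|\le\rho\}.$$
By (8), this set contains $\tilde C_k$. Since $b\in V_0\subseteq D$, the surrogate depends on $U$ only through $U|_D$.

For a query $w$, let $w^\perp$ be its component orthogonal to $UD$. Call $w$ *good* if $\|U^\top w^\perp\|\le(\delta/\rho)\|w^\perp\|$. We claim that $F_k$ and its surrogate have the same value and gradient at a good query.

Let $y$ be the projection of $w$ onto $\hat C_{k,D}$. Its component $y^\perp$ is a multiple of $w^\perp$. Indeed, projecting $y^\perp$ onto the span of $w^\perp$ preserves feasibility and does not increase the distance to $w$. As $\|y^\perp\|\le\rho$, the vector $U^\top y^\perp\in D^\perp$ has norm at most $\delta$. By (8),
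$$U^\top y=P_DU^\top y+U^\top y^\perp\in C_k^\delta.$$
Thus $y\in\tilde C_k$, and $y$ is also the projection onto that smaller set. This proves the claim.

**Step 3: coupling.** Queries of server $j$ after slot $T-t_j$ cannot affect the output, so we ignore them. In the *surrogate run*, its queries in slot $s$ are answered by the surrogates with $D=D_{j,s}$. Induction on $s$, using the inclusions between the subspaces, gives two facts:

- The coordinator's state in slot $s$ depends only on the random seed and $U|_{V_s}$.
- The state and queries of server $j$ in slot $s$ depend only on the seed and $U|_{D_{j,s}}$.

Let $n=\dim E$. Given the seed and $U|_D$, the map $U|_{D^\perp}$ is a uniformly random isometry into $(UD)^\perp$. By Markov's inequality, each query of the surrogate run fails to be good with probability at most $n\rho^2/(\delta^2(d-n))$. Take a union bound over the at most $M(T+1)N$ combinations of server, slot and query index. The real and surrogate runs then have the same output with probability $1-o(1)$ as $d\to\infty$.

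The surrogate output depends only on the seed and $U|_{V_T}$. Given these, the component of $w^*$ orthogonal to $UV_T$ is symmetrically distributed and has norm $\operatorname{dist}(x^\delta,V_T)$. By the triangle inequality, the error is at least this norm with probability at least $1/2$. So the real run has expected error at least $(1/2-o(1))\operatorname{dist}(x^\delta,V_T)$, on average over $U$. Take $\delta$ small, then $d$ large, and fix a suitable $U$. ∎

## Appendix D: Proof of Theorem 2

Each dataset will move mass by a fixed step. The average step goes forward, while the steps available to any one server never increase a potential attached to that server.

Put
$$m=\lfloor\kappa\rfloor-1,\qquad W=30\,\omega\sqrt m,\qquad J=m\vartheta/2.$$
Since $\vartheta\le\bar t$ and $\omega^2\ge\ln2$, the hypothesis implies $\kappa>40000$. Hence $\sqrt m\ge0.99\sqrt\kappa$, and
$$J\ge4\bar tW.\tag{9}$$

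**Step 1: shifts in a convex region.** Define
$$h_k=\big((\alpha_k-\vartheta)/\bar t,\ v_k\big)\in\mathbb R\times\mathbb R^{d_0}.$$
Then $\sum_kp_kh_k=0$. Since $|\alpha_k|\le\bar t\|v_k\|$, we also have $\sum_kp_k\|h_k\|^2\le2$. Let
$$\Omega=\{(y,\xi):|y|\le W,\ |\langle n_j,\xi\rangle|\le W\text{ for all }j\}.$$
On $L^2(\Omega)$, define the contractions $(B_k\phi)(\zeta)=\phi(\zeta-h_k)$, where $\phi$ is extended by zero. Let $\bar B=\sum_kp_kB_k$. We claim that
$$\|\bar B^m\varphi\|\ge1/4\quad\text{for some unit vector }\varphi.\tag{10}$$

Let $\psi$ be the square root of the density of the centered Gaussian with covariance $m$ times the identity. The Gaussian mass outside $\frac12\Omega$ is at most $1/100$. If $\omega^2=\ln2M$, this follows from the union bound $2(M+1)e^{-W^2/(8m)}$. If $\omega^2=d_0$, it follows from the Markov bound $4(d_0+1)m/W^2$.

Let $Y_0=0,Y_1,\dots$ be the random walk that takes step $h_k$ with probability $p_k$. Then
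$$\langle\psi\mathbf 1_\Omega,\bar B^m(\psi\mathbf 1_\Omega)\rangle=\mathbb E\int\psi(\zeta)\psi(\zeta+Y_m)\,\mathbf 1\{\zeta+Y_l\in\Omega\text{ for }0\le l\le m\}\,d\zeta.$$
By Kolmogorov's maximal inequality, $\max_{l\le m}\|Y_l\|\le2\sqrt m$ with probability at least $1/2$. On that event the indicator equals $1$ on $\frac12\Omega$, because $2\sqrt m\le W/2$. The integral of $\psi(\zeta)\psi(\zeta+Y_m)$ over the whole space is $e^{-\|Y_m\|^2/(8m)}\ge e^{-1/2}$. By Cauchy–Schwarz, the part outside $\frac12\Omega$ is at most $1/10$. The inner product is therefore at least $\frac12(e^{-1/2}-\frac1{10})>\frac14$, which proves (10).

**Step 2: layers.** Let $I=\lceil2WT/J\rceil+1$. Take the orthogonal sum of copies of $L^2(\Omega)$ indexed by layers $(i,l)$, where $0\le i\le I$ and $0\le l\le m$. The layers with a given $i$ form *segment* $i$. Put $\varphi'=\bar B^m\varphi/\|\bar B^m\varphi\|$, and define $A_k$ as follows:

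- For $l<m$, it maps layer $(i,l)$ to layer $(i,l+1)$ by $B_k$.
- For $i<I$, it maps layer $(i,m)$ to layer $(i+1,0)$ by $\phi\mapsto\langle\phi,\varphi'\rangle\varphi$.
- It maps layer $(I,m)$ to zero.

Each $A_k$ has norm at most $1$.

At the point $(y,\xi)$ of layer $(i,l)$, define the potentials
$$X_0=iJ+l\vartheta+\bar ty,\qquad X_j=X_0-t_j\langle n_j,\xi\rangle.$$
Put $r_s=\bar tW+2Ws$. Let $V_s$ consist of the functions supported on $\{X_0\le r_s\}$, and $D_{j,s}$ of those supported on $\{X_j\le r_s+t_jW\}$. Since $|X_j-X_0|\le t_jW$, we have $V_s\subseteq D_{j,s}\subseteq V_{s+t_j}$.

If $k\in S_j$, then $A_k$ leaves $D_{j,s}$ invariant. Within a segment, it changes $X_j$ by $\alpha_k-t_j\langle n_j,v_k\rangle\le0$. Between segments, $X_j\ge(i+2)J-2\bar tW$ on layer $(i,m)$, while $X_j\le(i+1)J+2\bar tW$ on layer $(i+1,0)$. By (9), the second bound does not exceed the first.

**Step 3: the conditions of Lemma 2.** Let $\bar A=\sum_kp_kA_k$ and $\beta=(\kappa-1)/(\kappa+1)$. Let $\varphi_0$ be $\varphi$ placed in layer $(0,0)$. Set
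$$x^*=\sum_{n\ge0}(\beta\bar A)^n\varphi_0,\qquad z_k=\tfrac12(x^*+A_kx^*).$$
The sum is finite. Condition (i) holds because
$$b=\tfrac{L+\mu}2(x^*-\beta\bar Ax^*)=\tfrac{L+\mu}2\varphi_0\in V_0.$$

For (ii), note that the projections are multiplications by indicators. So $\Pi$ is the orthogonal projection onto an intersection of $A_k$-invariant subspaces. Its complementary projection $Q$ satisfies $QA_k=QA_kQ$. Therefore
$$\langle x^*-z_k,Qz_k\rangle=\tfrac14\big(\|Qx^*\|^2-\|QA_kQx^*\|^2\big)\ge0.$$

To obtain a finite-dimensional space, let $E$ be spanned by $x^*$, the $z_k$, and their images under all products of the projections onto the $V_s$ and $D_{j,s}$. These finitely many projections commute, so $E$ has finite dimension. It is invariant under each of them. Intersecting all subspaces with $E$ thus preserves (i), (ii) and $\operatorname{dist}(x^*,V_T)$.

**Step 4: the error.** On segment $I$, (9) gives $X_0\ge IJ-\bar tW>r_T$. That segment is therefore orthogonal to $V_T$. Segment $i$ of $x^*$ is $q^i$ times a copy of segment $0$, where
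$$q=\beta^{m+1}\|\bar B^m\varphi\|\in[e^{-3.5},1].$$
Hence
$$\frac{\operatorname{dist}(x^*,V_T)}{\|x^*\|}\ge\frac{q^I}{\sqrt{I+1}}\ge e^{-4I}.$$
Also $I\le2+122\,\omega T/(\vartheta\sqrt\kappa)$. By Lemma 2, reaching accuracy $\epsilon$ in slot $T$ requires
$$\epsilon\ge\exp\Big(-10-\frac{500\,\omega T}{\vartheta\sqrt\kappa}\Big).$$
For $\epsilon\le e^{-20}$, this gives the stated bound. ∎

## Appendix E: Proof of Theorem 3

The upper bound is Theorem 1 applied to the minimizing set of servers.

For the lower bound, let $T=T^*(\epsilon)$. Only the servers in $\mathcal M=\{j:t_j\le T\}$ can affect the output. This set is covering. Indeed, suppose it misses dataset $k$. Take $F_k(w)=\frac\mu2\|w\|^2\mp\mu w_1/p_k$, and let all other losses be $\frac\mu2\|w\|^2$. The two instances are indistinguishable, and their minimizers are opposite unit vectors. One of them forces an expected error of at least $1$.

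We have $\bar t(\mathcal M)\le T$. If $\Lambda(\mathcal M)\sqrt\kappa<250\sqrt{\ln2M}\,\bar t(\mathcal M)$, the claim follows. Otherwise, apply Theorem 2 to $\mathcal M$ with a certificate of value $\Lambda(\mathcal M)$. It gives $T\ge\Lambda(\mathcal M)\sqrt\kappa/(50\sqrt{\ln2M})$, and the claim follows again. ∎

## Appendix F: Proof of Theorem 4

**Step 1: a certificate with equalities.** Let $\pi$ be the given split, and let $(v,n')$ be a certificate of value $\Lambda$ in $\mathbb R^{d_0}$. Then
$$\Lambda=\sum_kp_k\alpha_k\le\sum_{j,k}\pi_{jk}\langle n'_j,v_k\rangle\le\Phi(\pi,v)\le\Lambda.$$
By condition (2), $\langle n'_j,v_k\rangle=\alpha_k$ whenever $k\in S_j$.

Put $\bar n_k=\sum_j\pi_{jk}n'_j/p_k$ and $\bar n=\sum_kp_k\bar n_k$. Since $\pi$ is optimal, $v$ maximizes $\sum_kp_k\langle\bar n_k-\bar n,v_k\rangle$ over all profiles, and the maximum is $\Lambda$. Equality in Cauchy–Schwarz gives $\Lambda v_k=\bar n_k-\bar n$ and $\sum_kp_k\|v_k\|^2=1$.

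Define $n_j=(n'_j-\bar n)/2$, $\theta=\Lambda/2$ and $\sigma_k=\|v_k\|^2$. Since $\langle\bar n_k,v_k\rangle=\alpha_k$, we obtain
$$\|n_j\|\le1,\qquad\langle n_j,v_k\rangle=\theta\sigma_k\quad\text{for }k\in S_j.\tag{11}$$
In particular, $\theta^2\sigma_k\le1$.

**Step 2: the construction.** We may assume $T\ge1$, since an algorithm that receives no reply has worst-case error at least $1$. Put $a=(\kappa-1)^{-1/2}$, so that $a\le\theta/2$. Define $q\in(0,1)$ by $q^{-2}=1+36a/\theta$.

Let $e$ be a unit vector orthogonal to $\mathbb R^{d_0}$. The space $E$ is the orthogonal sum of $2T$ copies of $\mathbb Re\oplus\mathbb R^{d_0}$, called levels $0,\dots,2T-1$. Let $V_s$ be the sum of the levels below $s$. Let $D_{j,s}$ be the sum of $V_s$ and the hyperplane $(e+n_j)^\perp$ in level $s$. Then $V_s\subseteq D_{j,s}\subseteq V_{s+1}$.

In level $r$, let $x^*$ equal $q^re$ and let $z_k$ equal $q^ry_k$, where
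$$y_k=(1+a^2\sigma_k)e-av_k.$$
Then $\sum_kp_k(x^*-z_k)=-a^2x^*$. So $b=0$, and condition (i) holds.

**Step 3: condition (ii).** Consider a nonempty product $\Pi$, and let $s$ be the smallest slot index in it. The product fixes the levels below $s$ and annihilates those above $s$. On level $s$, it is a nonempty product of projections onto hyperplanes $(e+n_j)^\perp$ with $k\in S_j$.

Let $y'$ be the image of $y_k$ under this last product. Put
$$u=y_k-y',\qquad c=\langle e,u\rangle,\qquad\chi=\sigma_k(a\theta-a^2).$$
We have $\sigma_ka\theta/2\le\chi\le1/2$. The vector $u$ lies in the span of the vectors $e+n_j$ with $k\in S_j$. By (11), $\langle v_k,u\rangle=\theta\sigma_kc$. Hence
$$\langle e-y_k,u\rangle=\chi c,\qquad\langle y_k,u\rangle=(1-\chi)c.$$
For these $j$, we also have $\langle y_k,e+n_j\rangle=1-\chi$ and $\|e+n_j\|^2\le2$. So the first projection lowers the squared norm by at least $(1-\chi)^2/2$, and later ones cannot raise it. It follows that
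$$(1-\chi)c=\langle y_k,y_k-y'\rangle\ge\tfrac12\big(\|y_k\|^2-\|y'\|^2\big)\ge\tfrac14(1-\chi)^2.$$
Thus $c\ge1/8$, and level $s$ contributes at least $q^{2s}\sigma_ka\theta/16$ to $\langle x^*-z_k,z_k-\Pi z_k\rangle$.

Each level $r>s$ contributes
$$q^{2r}\langle e-y_k,y_k\rangle=-q^{2r}a^2\sigma_k(2+a^2\sigma_k)\ge-\tfrac94q^{2r}a^2\sigma_k.$$
Since $\sum_{r>s}q^{2r}\le q^{2s}\theta/(36a)$, the total is nonnegative. This proves (ii).

**Step 4: the error.** We have $\operatorname{dist}(x^*,V_T)\ge q^T\|x^*\|/\sqrt2$ and $q\ge e^{-18a/\theta}$. By Lemma 2, reaching accuracy $\epsilon$ in $T$ rounds requires
$$\epsilon\ge\frac15\exp\Big(-\frac{36\,T}{\Lambda\sqrt{\kappa-1}}\Big),$$
which is the stated bound. ∎
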